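# The four convergence laws of feasibility-based bounds tightening on compact boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility-Based Bounds Tightening (FBBT) may need infinitely many sweeps to reach its limit. We determine when this happens and how fast the bounds then converge. Suppose that the variable ranges are compact, that the constraints are built from arithmetic operations, rational powers, exp, log, sin, cos and tan, and that interval evaluation meets no singularity. If the limit is nonempty, the error of each bound after $k$ sweeps obeys one of four laws. It is eventually zero, or doubly exponentially small, or $\exp(-\Theta(k^d\log^b k))$ with $d$ a positive integer and $b\in\{0,1\}$, or asymptotic to $ck^{-\alpha}$ with $\alpha$ a positive rational. All these laws occur. If the operators are algebraic and the data rational, the laws can be computed for all starting boxes at once; in particular, finite convergence is decidable. For rational linear constraints in continuous variables and a given box, it is decidable in polynomial time, although FBBT on such constraints can simulate a Turing machine.

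**Keywords:** global optimization, range reduction, constraint propagation, convergence rate, monotone maps, decidability.

## 1 Introduction

Spatial Branch-and-Bound (sBB) solves problems of the form

$$\min\{x_n \;:\; g(x)\in B,\ x\in X^{\rm root},\ x_j\in\mathbb Z\ \ (j\in J)\}, \tag{1}$$

where $B$ and $X^{\rm root}$ are boxes and the components of $g$ are expressions in $+,-,\times,\div$, rational powers, $\exp,\log,\sin,\cos,\tan$. At each node of the search tree, the solver shrinks the current box by passing intervals up and down the expression graph and repeating this sweep. The procedure is known as Feasibility-Based Bounds Tightening (FBBT).

The boxes decrease to a limit, but they need not reach it. This has long been known [2, 3], and solvers therefore stop when progress is small or an iteration limit is met [4, 6]. For linear constraints, Belotti, Cafieri, Lee and Liberti [1] bypass the iteration by computing its limit with a Linear Program (LP); see also [5]. The behaviour of the iteration itself is less well understood. The survey [4, Sect. 5.2] records that infinite convergence requires a cycle in the expression graph. We know of no earlier exact criterion for nonlinear constraints, and of no description of the possible speeds.

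We give both. Call (1) *regular* if $X^{\rm root}$ is compact and, in one upward pass of interval arithmetic from $X^{\rm root}$, every operator is defined on the whole product of the ranges of its arguments. We write $f\asymp g$ if $f/g$ is eventually bounded between positive constants, and $f\sim g$ if $f/g\to1$.

**Theorem 1.1.** *Let (1) be regular, and run FBBT from any sub-box of the root box. If the limit is empty, it is reached in finitely many sweeps. Otherwise, let $e_i^k$ be the distance of the $i$-th bound from its limit after $k$ sweeps. For each $i$, exactly one of the following laws holds.*

| Law | Error after $k$ sweeps | Sweeps to reach error $\varepsilon$ |
|---|---|---|
| (L1) | $e_i^k=0$ for all large $k$ | $O(1)$ |
| (L2) | $\log\log(1/e_i^k)\asymp k$ | $\asymp\log\log(1/\varepsilon)$ |
| (L3) | $\log(1/e_i^k)\asymp k^d(\log k)^b$, with $d\in\mathbb Z_{\ge1}$, $b\in\{0,1\}$ | $\asymp\big(\log(1/\varepsilon)/(\log\log(1/\varepsilon))^b\big)^{1/d}$ |
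| (L4) | $e_i^k\sim ck^{-\alpha}$, with $\alpha\in\mathbb Q_{>0}$, $c>0$ | $\asymp\varepsilon^{-1/\alpha}$ |

*The law and its exponents $d,b,\alpha$ do not depend on the order of the steps within a sweep. Every law occurs, with every admissible choice of exponents.*

Thus no bound converges like $1/\log k$, $(\log k)/k$, $k^{-\sqrt2}$ or $\exp(-\sqrt k)$, and no bound alternates between regimes.

**Theorem 1.2.** *Let (1) be regular, have rational data, and use only $+,-,\times,\div$ and rational powers. One can compute a finite partition of the set of starting boxes into semialgebraic classes with the following property. On each class, either the limit is always empty, or each bound has a fixed law with fixed exponents, and these are computed too. For a rational starting box, the constants $c$ in (L4) are computable algebraic numbers.*

For such problems one can therefore decide whether FBBT terminates on a given box. One can also decide, at the root, whether it terminates on every sub-box. For linear constraints in continuous variables, the test for a given box takes one LP and a combinatorial deletion procedure (Thm. 3.2). Yet even there it is undecidable whether one given bound ever exceeds another (Prop. 7.2).

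These results are asymptotic, and the constants may depend on the starting box. We claim no efficient algorithm for nonlinear constraints, and no algorithm for transcendental ones.

Several ideas come from other fields. Varonka and Watanabe [7] decide whether the Bellman operator of a Markov decision process reaches its fixed point from a comparable starting vector; theirs is the closest result to Sect. 3. Comparing an iteration with the Puiseux expansion of a discounted fixed point goes back to Bewley and Kohlberg [8]; see [9] for o-minimal extensions. Curves along which a monotone map decreases are a tool of small-gain theory [10]. Power laws like (L4) are known for critical branching processes [11], and polynomial growth of integer degree for maxima of nonnegative linear maps [12]. Łojasiewicz inequalities give finite, geometric or power-law upper bounds for descent methods [13]. Here we obtain matching upper and lower bounds for every coordinate, for maps that need not be smooth, continuous, convex or concave.

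Sect. 2 sets up the FBBT operator. Sect. 3 treats (L1), Sect. 4 treats (L4), and Sect. 5 shows that all remaining bounds obey (L2) or (L3). Sect. 6 proves Thm. 1.2. Sect. 7 contains the examples that complete Thm. 1.1, and the undecidability result.

## 2 The FBBT operator

### 2.1 Steps and sweeps

Give each node of the expression graph its own variable, so that the constraints become equations $z=\otimes(w_1,\dots,w_r)$. By regularity, one upward pass assigns a compact range to every node. Intersect the ranges of the constraint nodes with $B$. From now on, a *box* is a closed, possibly empty, sub-box of the result.

A *step* takes one equation and one of its variables. It replaces the range of that variable by the smallest interval containing its values on the solutions of the equation in the current box. As in [1], repeated arguments may be treated as independent, downward steps may be omitted, and a step that divides may be skipped while the range of the divisor contains zero. Rounding the range of an integer variable is also allowed as a step.

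A *sweep* $F$ is a fixed finite combination of the chosen steps, by composition and intersection, that uses each of them at least once. This covers both sequential and simultaneous updates.

**Lemma 2.1.** *Every sweep $F$ satisfies:*

- *(C1) $F(X)\subseteq X$;*
- *(C2) $X\subseteq X'$ implies $F(X)\subseteq F(X')$;*
- *(C3) $F(\bigcap_jX_j)=\bigcap_jF(X_j)$ for every decreasing sequence of boxes.*

*If $F'$ is another sweep made of the same steps, there is an integer $m$ with $F^m(X)\subseteq F'(X)$ for all $X$.*

*Proof.* For a single step, (C1) and (C2) are clear. For (C3), note that nested nonempty compact sets have a nonempty intersection, and that the maximum of a coordinate over them converges to its maximum over the intersection. The rule for divisors respects (C3), because an intersection of intervals contains zero exactly when all of them do. The three properties are preserved by composition and intersection.

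By (C1) and (C2), $F(X)$ is contained in the result of applying any single step to $X$. Induction on the structure of $F'$ gives the last claim, with $m$ the number of occurrences of steps in $F'$. □

Let $X^0$ be the starting box, $X^k=F^k(X^0)$ and $X^*=\bigcap_kX^k$. By Lemma 2.1, $X^*$ is the greatest fixed box of $F$ inside $X^0$. If it is empty, compactness shows that some $X^k$ is empty. We assume from now on that $X^*\ne\emptyset$.

The last claim of the lemma shows that $F$ and $F'$ have the same limit, and that the numbers of sweeps they need to reach a given error differ by at most a constant factor. The entries in the last column of Thm. 1.1 are pairwise inequivalent, so the laws do not depend on the order of the steps.

### 2.2 Tame functions

We call a set or function *tame* if it is globally subanalytic. Semialgebraic functions are tame, and so are restrictions of analytic functions to compact boxes. We use the following facts; see [14] for (T1)–(T3) and [15, 16] for (T4).

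- **(T1)** A set defined by a first-order formula from tame sets is tame.
- **(T2)** A tame function $f:(0,t_0)\to[0,\infty)$ either vanishes near $0$, or is differentiable near $0$ and satisfies $f(t)\sim ct^a$ and $tf'(t)/f(t)\to a$ as $t\to0$, with $c>0$ and $a\in\mathbb Q$. We call $a$ its *exponent*.
- **(T3)** A tame function on $\mathbb R^p$ is continuous outside finitely many sets of the form $x_j=f(x_1,\dots,x_{j-1})$ with $f$ tame.
- **(T4)** For a tame function $f(x',x_p)$, the space $\mathbb R^p$ has a finite tame cover on each part of which $f=a(x')\,|x_p-\theta(x')|^r\,\omega(x)$. Here $a,\theta$ are tame, $x_p\neq\theta(x')$, $r\in\mathbb Q$ and $\frac12\le\omega\le2$.

By regularity and (T1), every sweep is a tame function of the endpoints of the box. By (T2), a positive tame function with exponent $a$ satisfies, for fixed $\gamma>0$,

$$\frac{f(\gamma/(k+1))}{f(\gamma/k)}=1-\frac{a+o(1)}k. \tag{2}$$

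### 2.3 The error map

Encode a nonempty box $X=[x^L,x^U]$ by the vector $v(X)=(x^U,-x^L)$, so that inclusion becomes the componentwise order. Put $v^*=v(X^*)$ and $e^k=v(X^k)-v^*$. For $0\le x\le e^0$, apply $F$ to the box encoded by $v^*+x$, and write the encoding of the result as $v^*+G(x)$. Then $e^{k+1}=G(e^k)$, and:

- **(G1)** $G$ is nondecreasing and $0\le G(x)\le x$;
- **(G2)** $G$ is continuous along decreasing sequences;
- **(G3)** $e^k\to0$, and hence $0$ is the only fixed point of $G$;
- **(G4)** $G$ is tame.

We remark that the classification uses only (G1)–(G4). It therefore holds for every tame operator satisfying (C1)–(C3), such as iterated optimization-based tightening over the McCormick relaxation of a bilinear program.

## 3 Finite convergence

Let $\mathbf 1_S$ be the indicator vector of $S$. Call $S\subseteq\operatorname{supp}e^0$ *persistent* if $G(t\mathbf 1_S)$ is positive on $S$ for all small $t>0$. By (G1), a union of persistent sets is persistent. Let $S^*$ be the largest one.

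**Theorem 3.1.** *The $i$-th bound obeys (L1) if and only if $i\notin S^*$. In particular, FBBT terminates if and only if $S^*=\emptyset$.*

*Proof.* If $x$ is positive on $S^*$, then $x\ge t\mathbf 1_{S^*}$ for small $t$, so $G(x)$ is positive on $S^*$. Hence every $e^k$ is positive on $S^*$.

Conversely, the supports of the $e^k$ decrease, so they are eventually equal to one set $S$. Fix a small $t>0$. For large $k$ we have $e^k\le t\mathbf 1_S$, so $G(t\mathbf 1_S)\ge e^{k+1}$, which is positive on $S$. Thus $S$ is persistent and $S\subseteq S^*$. □

### 3.1 The linear case

For linear constraints in continuous variables, the sweep of [1] can be written on the original variables alone. Each one-sided inequality, solved for one of its variables, gives a *rule* $v_i\le r+q\cdot v$ with $q\ge0$. We call $i$ the *head* of the rule. A sweep simultaneously replaces each $v_i$ by the minimum of $v_i$ and the right-hand sides of its rules. A rule is *tight* if it holds with equality at $v^*$.

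**Theorem 3.2.** *For rational linear constraints in continuous variables and a rational compact starting box, one can decide in polynomial time whether FBBT terminates. If the limit is nonempty, $S^*$ can be computed in polynomial time, and $\log(1/e_i^k)\asymp k$ for all $i\in S^*$.*

*Proof.* As in [1], maximize $\sum_iv_i$ subject to the rules, $v\le v(X^0)$ and $x^L\le x^U$. The feasible points are the nonempty fixed boxes. So either the limit is empty and FBBT terminates, or the optimum is $v^*$. In the second case, for small $x\ge0$,

$$G_i(x)=\min\big(\{x_i\}\cup\{q\cdot x: (r,q)\text{ is a tight rule with head }i\}\big). \tag{3}$$

Hence $S\subseteq\operatorname{supp}e^0$ is persistent exactly when every tight rule with head in $S$ has $\operatorname{supp}q\cap S\ne\emptyset$. Start from $S=\operatorname{supp}e^0$, and repeatedly delete the head of a tight rule that violates this condition. No element of $S^*$ is ever deleted, and the final set is persistent, so it equals $S^*$.

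Let $y=t\mathbf 1_{S^*}$ with $t$ small. Persistence gives $G(y)\ge\theta y$ for some $\theta>0$, and (G3) gives $G^N(y)\le y/2$ for some $N$. Moreover $e^m\le y\le e^0$ for some $m$. Since (3) is positively homogeneous, the errors in $S^*$ lie between two geometric sequences. □

## 4 Slow bounds

Assume $S^*\neq\emptyset$. Delete the coordinates outside $S^*$, and let $p=|S^*|$. Put $\delta=\min\{1,\min_{i\in S^*}e_i^0\}$ and $D=[0,\delta]^p$. Discard finitely many iterates, so that the deleted coordinates have vanished and $e^0\in D$. This affects none of the laws. Now $G:D\to D$ satisfies (G1)–(G4), maps positive vectors to positive vectors, and $e^0>0$.

**Lemma 4.1.** *Let $w^k\in D$ be defined for large $k$.*

1. *If $w^k\to0$ and $G(w^k)\ge w^{k+1}$ for large $k$, there is $m$ with $e^k\ge w^{k+m}$ for all $k$.*
2. *If $w^k>0$ and $G(w^k)\le w^{k+1}$ for large $k$, there is $m$ with $e^{k+m}\le w^k$ for large $k$.*

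*Proof.* In the first case choose a large $m$ with $w^m\le e^0$. In the second, choose a large $k_0$ and then $m$ with $e^{k_0+m}\le w^{k_0}$. Both claims follow by induction from (G1). □

We take the comparison sequences from a relaxed fixed point problem, in which coordinate $i$ is allowed to lose a fraction $s_i$ of its value. For $s\in[0,1)^p$ and $\eta\in[0,\delta]$, define $\Phi_{s,\eta}:D\to D$ by

$$\Phi_{s,\eta}(x)_i=\min\Big\{\delta,\ \max\Big\{\eta,\ \frac{G_i(x)}{1-s_i}\Big\}\Big\}.$$

By Tarski's theorem [17], there is a greatest $x\in D$ with $x\le\Phi_{s,\eta}(x)$, and it is a fixed point. Call it $Y(s,\eta)$.

**Lemma 4.2.** *The function $Y$ is tame, nondecreasing, and continuous along decreasing sequences, and $Y(0,0)=0$. There is $s_0>0$ such that, for $s\le s_0\mathbf 1$ and $\eta\le s_0$, the vector $Y=Y(s,\eta)$ satisfies*

$$Y_i\ge\eta,\qquad G_i(Y)\le(1-s_i)Y_i,\quad\text{with equality in the latter if }\eta=0. \tag{4}$$

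*Proof.* Tameness follows from (T1), and monotonicity from that of $\Phi$ in $(s,\eta)$. If $(s^j,\eta^j)$ decreases to $(s,\eta)$, then $Y(s^j,\eta^j)$ decreases to some $y\ge Y(s,\eta)$. By (G2), $y$ is a fixed point of $\Phi_{s,\eta}$, so $y=Y(s,\eta)$. Since $\Phi_{0,0}=G$, (G3) gives $Y(0,0)=0$.

Hence all coordinates of $Y$ are below $\delta$ for small parameters. The fixed point equation then reads $Y_i=\max\{\eta,G_i(Y)/(1-s_i)\}$, which gives (4). □

Let $P$ be the set of $i$ such that $Y_i(t\mathbf 1,0)>0$ for all $t\in(0,1)$. For $i\in P$, let $\alpha_i$ be the exponent of this function. It is rational, and it is positive because the function tends to zero. After decreasing $s_0$, we may assume that $Y(s_0\mathbf 1,0)$ vanishes outside $P$.

**Theorem 4.3.** *For $i\in P$ there is $c_i>0$ with $e_i^k\sim c_ik^{-\alpha_i}$. For $i\notin P$ there is $c>0$ with $e_i^k\le\exp(-ck)$ for large $k$.*

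*Proof.* We begin with the second claim. By (4), each function $\eta\mapsto Y_j(s_0\mathbf 1,\eta)$ is positive for $\eta>0$. Let $a_j$ be its exponent. For $j\notin P$ the function tends to zero, so $a_j>0$.

Choose $\theta\in(0,1)$ with $\theta^{a_j}>1-s_0$ for all $j$, and put $w^k=Y(s_0\mathbf 1,\theta^k)$. Then $w_j^{k+1}/w_j^k\to\theta^{a_j}$. By (4), $G(w^k)\le(1-s_0)w^k\le w^{k+1}$ for large $k$. Lemma 4.1(2) proves the claim.

Now suppose $P\ne\emptyset$. For small $t>0$, define

$$s(t)_i=\begin{cases}\alpha_it&i\in P,\\ s_0&i\notin P,\end{cases}\qquad Z(t)=Y(s(t),0).$$

Since $Z(t)\le Y(s_0\mathbf 1,0)$, it vanishes outside $P$. Therefore $Z(t)\le\Phi_{\alpha_{\max}t\mathbf 1,0}(Z(t))$, and

$$Y(\alpha_{\min}t\mathbf 1,0)\le Z(t)\le Y(\alpha_{\max}t\mathbf 1,0).$$

By (T2), there are constants $c_i>0$ with

$$Z_i(t)\sim c_it^{\alpha_i}\qquad(i\in P). \tag{5}$$

*Lower bound.* Fix $\gamma\in(0,1)$ and put $w^k=Z(\gamma/k)$. For $i\in P$ and large $k$, (4) and (2) give

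$$G_i(w^k)=(1-\gamma\alpha_i/k)\,w_i^k\ge w_i^{k+1}.$$

The other coordinates of $w^k$ are zero. Lemma 4.1(1) yields $\liminf k^{\alpha_i}e_i^k\ge c_i\gamma^{\alpha_i}$.

*Upper bound.* Let $\eta(t)$ be half the supremum of those $\eta\le s_0$ for which $Y_i(s(t),\eta)\le(1+t)Z_i(t)$ for all $i\in P$. This function is tame, and it is positive by Lemma 4.2. So $\tilde Z(t)=Y(s(t),\eta(t))$ is tame and positive, and it also satisfies (5).

Fix $\gamma>1$ and put $w^k=\tilde Z(\gamma/k)$. For large $k$, (4) and (2) give

$$G_i(w^k)\le(1-\gamma\alpha_i/k)\,w_i^k\le w_i^{k+1}\quad(i\in P),\qquad G_j(w^k)\le(1-s_0)\,w_j^k\le w_j^{k+1}\quad(j\notin P).$$

Lemma 4.1(2) yields $\limsup k^{\alpha_i}e_i^k\le c_i\gamma^{\alpha_i}$. Letting $\gamma\to1$ in both bounds completes the proof. □

## 5 Fast bounds

### 5.1 Logarithmic coordinates

Call a function on $\mathbb R^p_{\ge0}$ *conewise linear* if it is continuous, and linear with rational coefficients on each cone of a subdivision by finitely many rational hyperplanes through the origin. Such a function is Lipschitz and positively homogeneous.

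That tame sets look polyhedral on a logarithmic scale is known [18]. We need a version with bounded additive error, which monotonicity makes possible. Below, $\exp$ and $\log$ act on vectors coordinatewise.

**Lemma 5.1.** *Let $g:(0,\delta]^p\to(0,\infty)$ be tame and nondecreasing, and put $\hat g(u)=-\log g(\exp(-u))$. There are a nondecreasing conewise linear $h$ and constants $C,u_0$ such that $|\hat g(u)-h(u)|\le C$ for all $u\ge u_0\mathbf 1$.*

*Proof.* A *slab* is a set $\{u:|\nu(u)|\le C\}$, where $\nu$ is a nonzero rational linear form.

*Step 1: finitely many linear forms.* We claim that for every tame $f$, outside finitely many slabs, either $f(\exp(-u))=0$ or $-\log|f(\exp(-u))|$ is within a constant of one of finitely many rational linear forms.

We use induction on $p$, the case $p=0$ being trivial. Apply (T4) to $f$, and the induction hypothesis to the functions $a$ and $\theta$. For each form $\ell$ obtained for $\theta$, add a sufficiently wide slab around $u_p=\ell(u')$. Outside all these slabs, $|x_p-\theta(x')|$ is within a factor $2$ of $\max\{x_p,|\theta(x')|\}$. This proves the claim.

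Apply the claim to $g$, extended by zero, and to the functions given by (T3). We obtain finitely many nonzero forms $\nu$, finitely many forms $\ell$, and a constant $C'$ such that, on the domain of $\hat g$:

> $(\ast)$ if $|\nu(u)|>C'$ for all $\nu$, then $\hat g$ is continuous at $u$, and $|\hat g(u)-\ell(u)|\le C'$ for some $\ell$.

*Step 2: one form per chamber.* Let $\mathcal N$ consist of the forms $\nu$, the differences of distinct forms $\ell$, and the coordinates. Their kernels cut the positive orthant into open chambers. Call $u>0$ *deep* if all forms in $\mathcal N$ exceed $2C'+\log(1/\delta)$ in absolute value at $u$.

The deep points of a chamber form a nonempty convex set. On this set, $\hat g$ is continuous and is within $C'$ of exactly one $\ell$ at each point. By connectedness, the form is the same throughout. Define $h$ to be this form on the whole chamber.

*Step 3: continuity.* Let two chambers, with forms $\ell_+$ and $\ell_-$, share a facet in the hyperplane $\nu=0$, the first lying on the side $\nu>0$. The hyperplane meets the positive orthant, so $\nu$ has coefficients of both signs. Choose positive vectors $y,y'$ with $\nu(y)>0>\nu(y')$.

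Let $u$ be in the relative interior of the facet. If $y,y'$ are long enough, the four points $tu\pm y$, $tu\pm y'$ are deep for large $t$. Since $\hat g$ is nondecreasing,

$$\hat g(tu-y)\le\hat g(tu+y),\qquad \hat g(tu-y')\le\hat g(tu+y').$$

Divide by $t$ and let $t\to\infty$. The first inequality gives $\ell_-(u)\le\ell_+(u)$, and the second gives the reverse. Thus adjacent forms agree on their common facet. A generic segment crosses only facets, so $h$ is Lipschitz and extends continuously to the closed orthant.

*Step 4: bounded error.* Fix $y>0$ on which no form in $\mathcal N$ vanishes. A line with direction $y$ meets each slab in a segment of bounded length. So if $u\ge u_0\mathbf 1$ with $u_0$ large, there are deep points $u-ty$ and $u+t'y$ with $t,t'\ge0$ bounded independently of $u$.

The value $\hat g(u)$ lies between the values of $\hat g$ at these two points, and both are within a constant of $h(u)$. Finally, $h(u)=\lim_{t\to\infty}\hat g(tu)/t$ for $u>0$, so $h$ is nondecreasing. □

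Apply the lemma to each $G_i$, and collect the results in a map $H$. By (G1), $H(u)\ge u$. The vectors $u^k=-\log e^k$ are nonnegative and nondecreasing, and they tend to infinity in every coordinate. Hence there is $C_0$ such that

$$\|u^{k+1}-H(u^k)\|_\infty\le C_0\qquad\text{for large }k. \tag{6}$$

The error term in (6) hides the slowest coordinates, but these are known from Thm. 4.3: for some $c>0$ and large $k$,

$$u_j^k\asymp\log k\quad(j\in P),\qquad u_i^k\ge ck\quad(i\notin P). \tag{7}$$

### 5.2 Doubly exponential convergence

Call $a\ge0$ *expanding* if $H(a)\ge(1+s)a$ for some scalar $s>0$. Let $E$ be the union of the supports of the expanding vectors. Positive multiples and finite maxima of expanding vectors are expanding. So we can fix an expanding $a^E\ge\mathbf 1_E$ with support $E$.

**Proposition 5.2.** *Every $i\in E$ obeys (L2).*

*Proof.* Let $H(a^E)\ge(1+s)a^E$, and let $R\ge2C_0/s$. If $k$ is large and $u^k\ge Ra^E$, then (6) gives $u^{k+1}\ge(1+s/2)Ra^E$. Since $u^k\to\infty$, the coordinates in $E$ grow at least exponentially. Since $H$ is Lipschitz, (6) shows that they grow at most exponentially. □

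In particular, $E\cap P=\emptyset$. Let $Q$ be the set of the remaining coordinates.

### 5.3 The intermediate laws

Write $(L,U,R)$ for the vector equal to the scalar $L$ on $P$, to the vector $U$ on $Q$, and to the scalar $R$ on $E$. Write $H_Q$ for the $Q$-part of $H$, and $|U|$ for the sum of the coordinates of $U$. We first eliminate $E$.

**Lemma 5.3.** *There are a constant $C_1$ and a nondecreasing conewise linear map $K(L,U)\ge U$ such that*

$$H_Q(L,U,R)\le K(L,U),\qquad\text{with equality if }R\ge C_1(L+|U|). \tag{8}$$

*If $a\ge0$, $s>0$ and $K(0,a)\ge(1+s)a$, then $a=0$.*

*Proof.* We have $H_Q(0,0,1)=0$. Indeed, if its $i$-th coordinate were positive, then $a^E+t\mathbf 1_{\{i\}}$ would be expanding for small $t>0$, contrary to $i\notin E$. As $H$ is homogeneous and Lipschitz, $H_Q(L,U,R)$ stays bounded as $R\to\infty$.

For a suitable rational $C_1$, no linear form defining the subdivision of $H$ changes sign at $(L,U,R)$ as $R$ increases beyond $C_1(L+|U|)$. On this ray, $H_Q$ is affine in $R$ and bounded, hence constant. Define $K(L,U)=H_Q(L,U,C_1(L+|U|))$. This proves the first statement.

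If $K(0,a)\ge(1+s)a$, then $(0,a,0)+Ra^E$ is expanding for large $R$, by (8) and monotonicity. Its support lies in $E$, so $a=0$. □

We now solve a second relaxed fixed point problem.

**Lemma 5.4.** *For small $s>0$ there is a vector $U(s)\ge0$ with*

$$(1+s)\,U(s)=K\big(\log(1/s),U(s)\big)+\mathbf 1 \tag{9}$$

*such that, for each $i\in Q$ and as $s\to0$,*

$$U_i(s)\asymp s^{-d_i}\big(\log(1/s)\big)^{b_i},\qquad sU_i'(s)/U_i(s)\to-d_i,$$

*where $d_i\ge1$ is an integer and $b_i\in\{0,1\}$.*

*Proof.* Fix $s,L>0$, and put $\Psi(U)=(K(L,U)+\mathbf 1)/(1+s)$. For each $R>0$, the monotone map $\min\{R\mathbf 1,\Psi\}$ has a fixed point $U^R\in[0,R]^Q$. Suppose $\|U^R\|_\infty=R$ for all $R$. Then a limit point $a$ of $U^R/R$, as $R\to\infty$, is nonzero and satisfies $(1+s)a\le K(0,a)$. This contradicts Lemma 5.3, so $\Psi$ has a fixed point.

The set $\mathcal U=\{U\ge0:\Psi(U)\le U\}$ is therefore nonempty. By monotonicity, its infimum $U(s,L)$ belongs to $\mathcal U$ and is a fixed point of $\Psi$.

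Choose a closed cone of linearity of $K$ that contains $(L,U(s,L))$. The points $U\in\mathcal U$ with $(L,U)$ in this cone form a polyhedron. Its least element is $U(s,L)$, which is therefore a vertex. The constraint matrix is affine in $s$ and the right-hand side is affine in $L$. By Cramer's rule,

$$U(s,L)=A(s)+B(s)L,$$

where $(A,B)$ belongs to a finite list of pairs of vectors of rational functions over $\mathbb Q$.

The set of $(s,L)$ on which a given pair is valid is semialgebraic. Every polynomial in $s$ and $\log(1/s)$ has constant sign for small $s$. Hence one pair is valid along $L=\log(1/s)$ for all small $s$. Put $U(s)=A(s)+B(s)\log(1/s)$.

The Laurent expansions of $A_i$ and $B_i$ at zero give both asymptotic statements, with $d_i\in\mathbb Z$ and $b_i\in\{0,1\}$. Finally, (9) and $K(L,U)\ge U$ give $sU_i(s)\ge1$, so $d_i\ge1$. □

**Theorem 5.5.** *Every $i\in Q$ obeys (L3), with exponents $d_i$ and $b_i$.*

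*Proof.* We show that $u_i^k\asymp U_i(1/k)$. By Lemma 5.4, for fixed $\gamma>0$,

$$\frac{U_i(\gamma/(k+1))}{U_i(\gamma/k)}=1+\frac{d_i+o(1)}k. \tag{10}$$

*Upper bound.* Put $L_k=\log(2k)$ and $w^k=\Lambda U(1/(2k))$. By (10), there is $k_0$, independent of $\Lambda>0$, such that (6) holds and $(1+\frac1{2k})w^k\le w^{k+1}$ for $k\ge k_0$.

Using (7), choose $\Lambda\ge C_0$ so large that $u_Q^{k_0}\le w^{k_0}$ and $u_j^k\le\Lambda L_k$ for all $j\in P$ and $k\ge k_0$. If $u_Q^k\le w^k$, then (6), (8) and (9) give

$$u_Q^{k+1}\le K(\Lambda L_k,w^k)+\Lambda\mathbf 1=\Big(1+\frac1{2k}\Big)w^k\le w^{k+1}.$$

So $u_Q^k\le w^k$ for all $k\ge k_0$.

*Lower bound.* Now put $\gamma=1+\max_id_i$, $L_k=\log(k/\gamma)$ and $w^k=\lambda U(\gamma/k)$. Let $Q_1$ be the set of $i\in Q$ with $(d_i,b_i)=(1,0)$. By (7) and Prop. 5.2, we can fix $\lambda\in(0,1]$ so that for large $k$,

$$u_j^k\ge\lambda L_k\ \ (j\in P),\qquad u_j^k\ge w_j^k\ \ (j\in Q_1),\qquad u_j^k\ge C_1(\lambda L_k+|w^k|)\ \ (j\in E). \tag{11}$$

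For $i\in Q\setminus Q_1$ we have $w_i^k/k\to\infty$. So (10) gives, for large $k$,

$$(1+\gamma/k)\,w_i^k-1-C_0\ge w_i^{k+1}\qquad(i\in Q\setminus Q_1). \tag{12}$$

Choose $k_0$ so that (6), (11) and (12) hold for $k\ge k_0$, and then $m\ge0$ with $u_Q^{k_0+m}\ge w^{k_0}$. Since $u^k$ is nondecreasing, (11) also holds with $u^{k+m}$ in place of $u^k$.

Suppose $u_Q^{k+m}\ge w^k$. By (6), (8), (9) and (11),

$$u_Q^{k+m+1}\ge K(\lambda L_k,w^k)-C_0\mathbf 1=(1+\gamma/k)\,w^k-(\lambda+C_0)\mathbf 1.$$

Thus $u_i^{k+m+1}\ge w_i^{k+1}$ holds for $i\in Q\setminus Q_1$ by (12), and it holds for $i\in Q_1$ by (11). By induction, $u_Q^{k+m}\ge w^k$ for all $k\ge k_0$. □

Every bound lies outside $S^*$ or in one of $P$, $E$, $Q$. This proves the classification in Thm. 1.1.

## 6 Computing the laws

*Proof of Thm. 1.2.* The graph of $F$ is now given by a first-order formula over the ordered field of reals, with rational coefficients. Treat the starting box as a parameter. The following are defined by first-order formulas in that parameter: emptiness of the limit, $v^*$, $G$, each condition $S^*=S$, and then $\delta$, $Y$ and $P$. Quantifier elimination [19] turns these into explicit semialgebraic descriptions. It remains to compute the exponents and $H$.

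A set with empty interior that is defined by a quantifier-free formula lies in the zero set of the product of the nonzero polynomials in that formula. For a family of such sets, the degree of this product has a computable bound $\Delta$ that does not depend on the parameter.

*Exponents.* Apply this observation to the graph of a positive function $f(t)$ in a semialgebraic family. Two distinct monomials in $t$ and $f(t)$ must have the same order at $0$. So the exponent of $f$ is a quotient of integers of absolute value at most $\Delta$. For each of these finitely many candidates $a$, the condition $f(t)\asymp t^a$ is first-order. The parameter space therefore splits into finitely many computable semialgebraic classes on which the exponent is constant.

This gives the $\alpha_i$. The constants $c_i$ in (5) are then first-order definable, hence computable and algebraic for a rational box.

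*The map $H$.* Apply the same observation to the graph of $G_i$ and to its set of discontinuities. At a positive zero of a polynomial, the two largest terms are within a constant factor of each other in absolute value. Taking logarithms gives $(\ast)$, with forms $\nu$ and $\ell$ whose coefficients are quotients of integers bounded by $\Delta$.

We may use all forms of this kind in Lemma 5.1, so that the chambers do not depend on the parameter. Choose an integer point $u$ in each chamber. Distinct forms $\ell$ take distinct values there, and $H_i(u)$ is the exponent of $t\mapsto G_i(t^{u_1},\dots,t^{u_p})$. By the previous paragraph, we can refine the partition so that $H$ is fixed and known on each class.

*The remaining data.* The set $E$, the map $K$ and the function $U(s,L)$ depend only on $H$ and $P$, and are obtained by quantifier elimination. The sign of a polynomial in $s$ and $\log(1/s)$, for small $s$, can be read from its leading term. So we can identify the pair $(A,B)$ in Lemma 5.4, and with it every $d_i$ and $b_i$. □

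## 7 Examples

**Proposition 7.1.** *Every law in Thm. 1.1 occurs, with every admissible choice of exponents, for constraints built from $+,-,\times$ and rational powers.*

*Proof.* Let all variables range over $[0,\frac12]$, and let a sweep pass up and down through each constraint in turn. In each system below, the origin is feasible. So the lower bounds of the original variables stay at zero and obey (L1).

Each system consists of one constraint bounding $y$, followed by $x\le y$. The table gives the effect of a sweep on the upper bound $\bar x$ of $x$.

| First constraint | Update | Behaviour |
|---|---|---|
| $y\le x^2$ | $\bar x\leftarrow\bar x^2$ | (L2) |
| $2y\le x$ | $\bar x\leftarrow\bar x/2$ | (L3) with $d=1$, $b=0$ |
| $(1-y)(1+x)\ge1$ | $\bar x\leftarrow\bar x/(1+\bar x)$ | $\bar x=1/(k+2)$ after $k$ sweeps |

Adding $z\le x^\alpha$ to the third system gives (L4) for any rational $\alpha>0$.

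Given any of these systems, add new variables $x',y'$ and the constraints $y'\le xx'$ and $x'\le y'$. Each sweep then adds $\log(1/\bar x)$ to $\log(1/\bar x')$. This turns growth of order $k^d(\log k)^b$ into growth of order $k^{d+1}(\log k)^b$. Repeating the construction from the second system gives all laws (L3) with $b=0$. Repeating it from the third gives those with $b=1$. □

This completes the proof of Thm. 1.1.

Our last example shows that the iteration can be arbitrarily complicated even when its laws are easy to find. It removes subtractions by means of a common offset, a device used for value iteration in [20].

**Proposition 7.2.** *Given rational linear inequalities in continuous variables and a rational compact box, it is undecidable whether the upper bound of one given variable exceeds that of another after some number of the sweeps of Sect. 3.1.*

*Proof.* Let $\sigma(t)=\min\{1,\max\{t,0\}\}$ act coordinatewise. For rational $A,b,z^0$, it is undecidable whether a given coordinate of the sequence $z^{k+1}=\sigma(Az^k+b)$ ever becomes nonzero, because such sequences simulate Turing machines [21].

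Put $t^k=Az^k+b$ and $y^k=(t^k,\,t^k-\mathbf 1,\,-1)\in\mathbb Q^N$. Since $\sigma(t)=1+\min\{t-1,0\}-\min\{t,0\}$, there is a rational matrix $W$ with

$$y^{k+1}=W\min\{y^k,0\}.$$

After renumbering, it is therefore undecidable whether $y_1^k>0$ for some $k$. The recursion is positively homogeneous, so we may assume $\|y^0\|_\infty\le\frac14$.

Put $y_0^k=0$ and $W_{0j}=0$. For $0\le i\le N$, take variables $\xi_i\in[0,1+y_i^0]$ and $\mu_i\in[0,4]$, with the constraints

$$\mu_i\le\xi_i,\qquad \mu_i\le\xi_0,\qquad \xi_i\le\frac1{2(N+1)}\sum_{j=0}^N\mu_j+\rho\sum_{j=1}^NW_{ij}(\mu_j-\mu_0).$$

Collect terms in the last constraint, and choose a rational $\rho>0$ so small that all coefficients on its right are nonnegative. They sum to $\frac12$.

The origin is feasible, so the lower bounds stay at zero. Each constraint can tighten only the upper bound of its left-hand variable. Let $\Theta(\bar\xi)$ be the vector of right-hand sides of the last constraints at $\mu_j=\min\{\bar\xi_j,\bar\xi_0\}$.

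The map $\Theta$ is nondecreasing, and the initial upper bounds satisfy $\Theta(\bar\xi^0)\le\frac12\mathbf 1\le\bar\xi^0$. So the sequence $\bar\xi^k=\Theta^k(\bar\xi^0)$ decreases. Odd sweeps update $\mu$ and even sweeps update $\xi$, and $\bar\xi^k$ is the vector of upper bounds of $\xi$ after sweeps $2k$ and $2k+1$. By induction,

$$\bar\xi_i^k-\bar\xi_0^k=\rho^ky_i^k.$$

Hence the upper bound of $\xi_1$ exceeds that of $\xi_0$ at some point if and only if $y_1^k>0$ for some $k$. □
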